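\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[noend]{algorithmic}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{lemmx}{Lemma}
\newtheorem{thmx}{Theorem}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\Box$\medskip}
\newcommand{\f}{\mathbf{f}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{BALLOT: Exact Coordinated Neighborhood Sampling\\ without Rescanning the Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A discrete node embedding describes each node of a graph by $d$ nodes drawn from its $k$-hop neighborhood. The draws are coordinated, so that similar nodes tend to receive the same ones. On a graph with $n$ nodes and $m$ edges, Kutzkov's COLOGNE algorithm computes such an embedding by $L_1$ sampling from walk counts in time $O(dmk\log n)$. Its analysis determines the sampling and collision probabilities up to constant factors.

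We reduce the expected time to $O(mk+d\,\eps^{-2}nk\log n\log(k+1))$, so the number of edges no longer multiplies the dimension. Our sampler never fails, and every sample has exactly the prescribed distribution. Two nodes receive the same sample with a probability that is within a factor $1\pm\eps$ of their probability Jaccard similarity.

The method extends to other exponents. For $0<p<1$ and constant $k$ and $\eps$ it gives exact samples in time $\tilde O(n^pm^{1-p})$ per coordinate, which is essentially optimal for combinatorial algorithms under the Boolean matrix multiplication hypothesis. For $p>1$ it takes time $\tilde O(n^{2-1/p})$ per coordinate with polynomially small error. This also speeds up $L_2$ sampling on dense graphs.
\end{abstract}

\section{Introduction}

Most learning algorithms expect vectors of a fixed length, and a node of a graph does not come in this form. Discrete embeddings \cite{nethash,nodesketch,cologne,lone} represent a node by a list of other nodes sampled from its vicinity. A coordinate of such a vector is an object from the data, so a prediction based on it can be inspected by a person.

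The lists are useful only if they are coordinated. Think of two articles in a citation network that reach the same ten thousand articles in two hops, all by equally many routes. Independent random walks from the two end at the same article once in ten thousand trials. A coordinated sampler returns the same article nearly every time, although each sample on its own is still uniform.

COLOGNE~\cite{cologne} poses the problem of coordinated $L_p$ sampling, in which node $u$ should pick $x$ with probability proportional to the $p$-th power of the number of walks of length at most $k$ from $u$ to $x$. Its central result, Theorem~3 of \cite{cologne}, treats $p=1$ in time $O(mk\log n)$ per coordinate, and its Theorem~4 adapts the method to $p=2$. The later version \cite{lone} has the same running times, and we know of no faster algorithm in the literature. These algorithms send a sketch along every edge for every coordinate. Substituting a more recent sketch \cite{jw,cpw,swz} improves the accuracy, but the cost remains $\Omega(mk)$ per coordinate.

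Our starting point is that a node need not know its walk counts in order to sample from them exactly. It is enough that it observes Poisson variables with the right means. Such observations can be delivered to all nodes at once while most edges are left untouched. We prove the following.

\begin{itemize}
\item {\bf Exact $L_1$ sampling with $n$ in place of $m$.} After $O(mk)$ preprocessing, one coordinate for all $n$ nodes takes expected time
$$O\big(\eps^{-2}k\log n\cdot\min\{n\log(k+1),\,m\}\big).$$
The marginals are exact, and the collision probabilities are those of the exponential race \cite{mj} up to a factor $1\pm\eps$. This is our main result, Theorem~\ref{thm:l1}. For constant $\eps$ the bound is never worse than that of \cite{cologne}. If $k$ is constant too, the whole embedding takes time $O(m+dn\log n)$, within a logarithmic factor of the size of input and output.

\item {\bf A tight bound for $p<1$.} The same guarantees hold for $0<p<1$ in time $\tilde O(\eps^{-2p}k^{2-p}n^pm^{1-p})$ per coordinate (Theorem~\ref{thm:small}). At every edge density, a polynomial improvement by a combinatorial algorithm would give truly subcubic combinatorial Boolean matrix multiplication (Theorem~\ref{thm:lb}).

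\item {\bf All exponents $p>1$.} Here the time per coordinate is $\tilde O(\eps^{-2}kn^{2-1/p})$, with total variation error $1/\mathrm{poly}(n)$ (Theorem~\ref{thm:large}). For $p=2$ this is faster than \cite{cologne} when $m\ge n^{3/2+\Omega(1)}$. We do not obtain a faster $L_2$ sampler on sparser graphs.
\end{itemize}

\section{Organization of the paper}

Section~\ref{sec:overview} defines the problem and explains the ideas. Section~\ref{sec:main} describes the common framework, proves the lower bound, and then derives the three algorithms. Section~\ref{sec:ext} covers streams and weighted graphs. Earlier work, including the sources of the tools we use, is reviewed in Section~\ref{sec:previous}, and Section~\ref{sec:concl} lists open questions.

\section{Notation and overview of techniques}\label{sec:overview}

Throughout, $G=(V,E)$ is a simple undirected graph with $n\ge2$ nodes and at most $m$ edges, where $n\le m\le n^2$, and $k\ge1$. We write $N(u)$ for the neighbors of $u$ and $N_k(u)$ for the nodes within distance $k$. If $A$ is the adjacency matrix, the frequency vector $\f^t_u$ is row $u$ of $I+A+\dots+A^t$. The target distribution of $u$ is
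$$Q_u(x)=\f^k_u[x]^p/\|\f^k_u\|_p^p .$$
For $p=0$ it is the uniform distribution on $N_k(u)$. The exponent $p$ is fixed, and constants may depend on it. The notation $\tilde O$ hides powers of $\log(nk)$, and $\Poi(y)$ is a Poisson variable with mean $y$.

We charge unit time for arithmetic and elementary functions on real numbers and for a uniform random real. In this model Poisson, binomial and stable variables take constant expected time. So does a draw from a finite distribution, once an alias table has been built in linear time~\cite{devroye}. We use the standard mapping, marking and thinning theorems for Poisson processes and the Mecke formula~\cite{lastpenrose}.

\paragraph{Coordinated sampling}
The benchmark is the \emph{exponential race}. Give every node $x$ an independent exponential variable $r_x$ of mean 1, and let $s_u^*$ minimize $r_x/Q_u(x)$. Then $s^*_u$ has distribution $Q_u$, and integrating over $r_x$ gives
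\begin{equation}\label{eq:J}
\Pr[s^*_u=s^*_v=x]=J_x(u,v):=\Big(\sum_{y\in V}\max\Big\{\frac{Q_u(y)}{Q_u(x)},\frac{Q_v(y)}{Q_v(x)}\Big\}\Big)^{-1},
\end{equation}
where $J_x(u,v)=0$ if $Q_u(x)Q_v(x)=0$. The sum $J(u,v)=\sum_xJ_x(u,v)$ is the probability Jaccard similarity of Moulton and Jiang~\cite{mj}. The similarity used in \cite{cologne} is $S(u,v)=\sum_x\min\{Q_u(x),Q_v(x)\}$. Since $\sum_y\max\{Q_u(y),Q_v(y)\}=2-S(u,v)$, formula \eqref{eq:J} implies
\begin{equation}\label{eq:JS}
\frac{\min\{Q_u(x),Q_v(x)\}}{2-S(u,v)}\le J_x(u,v)\le\min\{Q_u(x),Q_v(x)\}.
\end{equation}
For $\eps\in(0,1)$, we call a random vector $(s_u)_{u\in V}$ an \emph{$\eps$-coordinated $L_p$ sample} if for all $u,v,x\in V$
$$\Pr[s_u=x]=Q_u(x)\qquad\text{and}\qquad\big|\Pr[s_u=s_v=x]-J_x(u,v)\big|\le\eps J_x(u,v).$$
The parameter $\eps$ does not affect the marginals. An embedding consists of $d$ independent such vectors.

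\paragraph{The neighborhood circuit}
The recurrence $\f^t_u=\f^0_u+\sum_{v\in N(u)}\f_v^{t-1}$ defines a circuit with a \emph{gate} $(u,t)$ on \emph{level} $t$ for each $u\in V$ and $0\le t\le k$. Gates on level 0 are \emph{sources}. For $t\ge1$, gate $(u,t)$ has \emph{wires} coming from $(u,0)$ and from $(v,t-1)$ for all $v\in N(u)$. There are $O(nk)$ gates and $O(mk)$ wires. We denote gates by $i,j$, a wire by $j\to i$, and the vector computed at gate $i$ by $\f_i$.

Put $\gamma=k/(k+1)$. A \emph{scaling} assigns $W_i=1$ to each source, and to every other gate a number $W_i\ge\gamma^{-1}\sum_{j\to i}W_j$. With $P_i=\f_i/W_i$ and $\pi_{ij}=W_j/W_i$, every gate above level 0 satisfies
\begin{equation}\label{eq:rec}
P_i=\sum_{j\to i}\pi_{ij}P_j,\qquad\sum_{j\to i}\pi_{ij}\le\gamma .
\end{equation}
We abbreviate $P_{(u,k)}$ to $P_u$, so $Q_u(x)=P_u[x]^p/\|P_u\|_p^p$. The \emph{tight} scaling has equality at every gate and is computed in time $O(mk)$. For it, induction gives $\gamma^t\le\|P_i\|_1\le1$ on level $t$, and hence $1/e\le\|P_i\|_1\le1$.

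\paragraph{Sampling by election}
An exponential race run on estimates of $Q_u$ is in general biased. We avoid the bias by letting each node nominate a Poisson process of \emph{candidates} whose strengths follow a power law. A candidate of $x$ with strength $g$ receives $\Poi(gP_u[x])$ votes at $u$, and $u$ elects the candidate with the most votes. The power law is scale invariant, and as a result the vote count of a candidate reveals nothing about who nominated it. This gives exactness. Coordination comes from the strengths, which all nodes share.

Votes are delivered by \emph{ballots}. A ballot started at $x$ is a random set of gates that contains gate $i$ with probability exactly $P_i[x]$. Under the tight scaling, one ballot from each source has expected total size $O(nk)$. We generate ballots in time nearly proportional to their size, and for $p=1$ each source needs only $O(\eps^{-2}\log n)$ of them in expectation.

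\section{BALLOT sampling}\label{sec:main}

Figure~\ref{fig:alg} defines the distribution of the output. Our three algorithms differ in the scaling, in the parameter $\lambda\ge1$, and in how they produce the votes. The votes of one candidate at different nodes may depend on each other in any way. We first construct ballots and then analyze the election.

\begin{figure}[ht]
{\sc Ballot Sampling}
\begin{algorithmic}[1]
\REQUIRE A scaled circuit, $p>0$, $\lambda\ge1$, and the quorum $q=\lfloor p\rfloor+1$
\FOR{each $x\in V$ and each point $r$ of an independent unit-rate Poisson process on $(0,\infty)$}
\STATE Create a candidate $(x,r)$ with label $x$ and strength $g=(\lambda/r)^{1/p}$
\STATE Independently of the other candidates, draw votes $(X_u)_{u\in V}$ with $X_u\sim\Poi(gP_u[x])$
\ENDFOR
\FOR{each $u\in V$}
\IF{some candidate has at least $q$ votes at $u$}
\STATE $s_u\leftarrow$ the label of the candidate with the most votes at $u$, ties broken uniformly at random
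\ELSE
\STATE $s_u\leftarrow$ a draw from $Q_u$, independent of the candidates and votes (the \emph{fallback})
\ENDIF
\ENDFOR
\end{algorithmic}
\caption{One coordinate of the embedding. Only finitely many candidates have to be generated.}\label{fig:alg}
\end{figure}

\begin{lemmx}\label{lem:ballot}
Fix a scaling. After $O(mk)$ preprocessing we can generate, for any gate $i_0$, a random set $B$ of gates, called a ballot started at $i_0$, such that the probabilities $h_i=\Pr[i\in B]$ satisfy
\begin{equation}\label{eq:h}
h_i=\mathbf 1[i=i_0]+\sum_{j\to i}\pi_{ij}h_j .
\end{equation}
In particular, $h_i=P_i[x]$ if $i_0=(x,0)$. One implementation takes expected time $O(\log(k+1)\sum_ih_i)$. Another takes $O(\sum_i(1+o_i)h_i)$, where $o_i$ is the number of wires leaving $i$. Both need additional time $O(nk)$, which is paid once for any batch of independent ballots.
\end{lemmx}
\begin{proof}
Put $i_0$ in $B$ and visit the gates by increasing level. Given the lower levels, a gate $i\ne i_0$ joins $B$ with probability $\sum_{j\to i,\,j\in B}\pi_{ij}$. No input of $i_0$ can join, so taking expectations gives \eqref{eq:h}. For $i_0=(x,0)$ this is the recurrence \eqref{eq:rec} for $P_i[x]$, with the same values at the sources. All ballots of a batch share one sweep over the gates, and memberships are kept in a hash table. If every member of $B$ scans its outgoing wires, the joining probabilities can be computed directly. This gives the second bound.

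For the first bound we realize the joining probability without computing it. Let $c=\ln(k+1)$, so that $1-e^{-c}=\gamma$. A \emph{random input} of $i$ is $j$ with probability $\pi_{ij}/\gamma$, and a dummy outside $B$ with the remaining probability. Given the lower levels, let $a$ be the probability that a random input of $i$ lies in $B$. Gate $i$ has to join with probability $\gamma a$.

Each $j\in B$ sends \emph{offers} along each wire $j\to i$ at the times of a Poisson process of rate $\pi_{ij}/\gamma$ on $[0,c]$. It generates the union of these processes and routes each offer with an alias table. This costs $O(1)$ plus $O(1)$ per offer. A gate without offers does nothing. Otherwise let $\tau$ be the time of its earliest offer. The gate draws $\Poi(\tau)$ random inputs one at a time, stops as soon as one lies outside $B$, and joins if none does.

Offers reach $i$ at total rate $a$. Given $\tau$, all draws lie in $B$ with probability $e^{-(1-a)\tau}$. So $i$ joins with probability
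$$\int_0^c ae^{-a\tau}e^{-(1-a)\tau}\,d\tau=a(1-e^{-c})=\gamma a .$$
The expected number of offers to $i$ is $ac$. At most one draw falls outside $B$, and only if there was an offer. The expected number of draws inside $B$ is at most $\int_0^cae^{-a\tau}a\tau\,d\tau\le ac$. The work at $i$ is therefore $O(ac)$ in expectation, and $\E[a]\le h_i/\gamma\le2h_i$.
\end{proof}

The strengths of the candidates with a given label form a Poisson process with intensity $\lambda pg^{-1-p}\,dg$. In expectation, $\lambda g^{-p}$ of them exceed $g$. The \emph{plain method} of voting starts $\Poi(g)$ independent ballots at $(x,0)$ and lets $X_u$ count those that contain $(u,k)$. By thinning, $X_u\sim\Poi(gP_u[x])$.

Under the plain method, a candidate with fewer than $q$ ballots cannot be elected anywhere and may be skipped. The remaining candidates with $g\le1$ have intensity
$$\lambda pg^{-1-p}\Pr[\Poi(g)\ge q]\le\lambda pg^{q-1-p},$$
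which is integrable on $(0,1]$ because $q>p$. We generate them by thinning the process on the right, and we draw their numbers of ballots conditioned on being at least $q$. All candidates that matter are thus listed in expected time $O(\lambda n)$.

\begin{lemmx}\label{lem:exact}
For every $\lambda$ and all $u,x\in V$ we have $\Pr[s_u=x]=Q_u(x)$. Node $u$ uses the fallback with probability $\exp(-\kappa\lambda\|P_u\|_p^p)$, where $\kappa>0$ depends only on $p$.
\end{lemmx}
\begin{proof}
For $\ell\ge q$, count the candidates with label $x$ and exactly $\ell$ votes at $u$. By the marking theorem these counts are independent Poisson variables. Substituting $y=gP_u[x]$, their means are
$$\int_0^\infty e^{-gP_u[x]}\frac{(gP_u[x])^\ell}{\ell!}\,\lambda pg^{-1-p}\,dg=\lambda P_u[x]^p\,\kappa_\ell,\qquad\kappa_\ell=\frac{p\,\Gamma(\ell-p)}{\ell!}.$$
Since $\kappa_\ell=O(\ell^{-1-p})$, the sum $\kappa=\sum_{\ell\ge q}\kappa_\ell$ is finite. The number of candidates that reach the quorum is Poisson with mean $\kappa\lambda\|P_u\|_p^p$, which gives the second claim.

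The means are a function of $x$ times a function of $\ell$. So, given how many candidates have each vote count $\ell\ge q$, their labels are independent with distribution $Q_u$. The winner is chosen without looking at labels, so its label has distribution $Q_u$. The fallback has this distribution as well.
\end{proof}

To analyze coordination, define the \emph{$u$-rank} of a candidate $(x,r)$ as $r/Q_u(x)$. The finite $u$-ranks form a unit-rate Poisson process, and candidates of infinite rank get no votes at $u$. Put $L_u=\lambda^{1/p}\|P_u\|_p$. A candidate of $u$-rank $b$ gets $\Poi(L_ub^{-1/p})$ votes at $u$. The next lemma says that candidates of large rank are unlikely to win.

\begin{lemmx}\label{lem:late}
Let $a>0$, and suppose that $\mu=L_ua^{-1/p}$ is at least $2p+2$. A given candidate of $u$-rank at most $a$ gets fewer than $\mu/2$ votes at $u$ with probability at most $e^{-\mu/8}$. The expected number of candidates of $u$-rank above $4^pa$ with at least $\mu/2$ votes at $u$ is $O(ae^{-\mu/11})$.
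\end{lemmx}
\begin{proof}
The first claim is the Chernoff bound for a Poisson variable of mean at least $\mu$. For the second, write the rank as $b=a(2/s)^p$ with $0<s<1/2$. The mean number of votes is then $s\mu/2$. By the Chernoff bound, there are at least $\mu/2$ votes with probability at most $(se^{1-s})^{\mu/2}$. In this range $se^{1-s}\le\min\{es,e^{-2/11}\}$. As $\mu/2\ge p+1$, the expected number is at most
$$\int_0^{1/2}(es)^{p+1}e^{-\frac2{11}(\mu/2-p-1)}\cdot ap\,2^ps^{-p-1}\,ds=O(ae^{-\mu/11}).$$
\end{proof}

\begin{lemmx}\label{lem:coord}
There is a constant $C$, depending only on $p$, such that the output of Figure~\ref{fig:alg} is an $\eps$-coordinated $L_p$ sample whenever $L:=\min_uL_u\ge C/\eps^2$.
\end{lemmx}
\begin{proof}
Call the candidate of least $u$-rank the \emph{favorite} of $u$, and let $s^*_u$ be its label. The smallest $r$ of each label is exponential with mean 1, so $(s^*_u)$ is the exponential race. Let $\mathcal B_u$ be the event that $u$ does not elect its favorite.

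Fix $u,v,x$ with $Q_v(x)\le Q_u(x)$. If $Q_v(x)=0$, there is nothing to prove by Lemma~\ref{lem:exact}. Otherwise we claim that, for some $\eta=O(L^{-1/2})$,
\begin{equation}\label{eq:claim}
\Pr[\mathcal B_u\mid s_v^*=x]\le\eta .
\end{equation}
The case $u=v$ is included.

Condition on $s_v^*=x$ and on the $v$-rank $a$ of the favorite $z$ of $v$. The variable $a$ is exponential with mean 1 and independent of $s_v^*$. The candidates other than $z$ form the original Poisson process restricted to $\{(y,r):r>aQ_v(y)\}$. Their $u$-ranks are therefore a Poisson process of intensity at most 1. The $u$-rank of $z$ is $aQ_v(x)/Q_u(x)\le a$, so the favorite of $u$ has $u$-rank at most $a$.

Put $\mu=L_ua^{-1/p}$ and $a'=4^pa$. We show that $\mathcal B_u$ has conditional probability $O((1+a)^2\mu^{-1/2})$. This is trivial if $\mu<2p+2$. Otherwise $\mu/2\ge q$, and $\mathcal B_u$ implies one of the following, with ranks and votes taken at $u$.
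\begin{enumerate}
\item The favorite gets fewer than $\mu/2$ votes.
\item A candidate of rank above $a'$ gets at least $\mu/2$ votes.
\item Two candidates have ranks $b<b'\le a'$, and the second gets at least as many votes as the first.
\end{enumerate}
By Lemma~\ref{lem:late}, the first two events have probability $O((1+a)e^{-\mu/11})$. For the third, let $X,X'$ be independent Poisson variables with means $y>y'>0$. Markov's inequality gives
$$\Pr[X'\ge X]\le\E\big[(y/y')^{(X'-X)/2}\big]=\exp\big(-(\sqrt y-\sqrt{y'})^2\big).$$
At rank $b$, the square root of the mean is $\sqrt\mu\,(a/b)^{1/(2p)}$. On $(0,a']$ its derivative has absolute value at least $\sqrt\mu/(4pa')$. So a given pair is out of order with probability at most $\exp(-\mu(b'-b)^2/(4pa')^2)$. The integral of this bound over one rank, with the other fixed, is $O(a/\sqrt\mu)$. By the Mecke formula, the expected number of such pairs is $O(a/\sqrt\mu)$ among pairs containing $z$ and $O(a^2/\sqrt\mu)$ among the rest. This proves the conditional bound. Since $\mu^{-1/2}\le L^{-1/2}a^{1/(2p)}$, integrating against $e^{-a}\,da$ gives \eqref{eq:claim}.

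Now compare the events $\{s_u=s_v=x\}$ and $\{s^*_u=s^*_v=x\}$. If exactly one of them occurs, then either $s_v^*=x$ and $\mathcal B_u\cup\mathcal B_v$ occurs, or $s_v=x\ne s_v^*$. By \eqref{eq:claim}, the first case has probability at most $2\eta Q_v(x)$. For the second, $s_v$ and $s_v^*$ have the same distribution by Lemma~\ref{lem:exact}, so
$$\Pr[s_v=x\ne s_v^*]=\Pr[s_v^*=x\ne s_v]\le\eta Q_v(x).$$
By \eqref{eq:JS}, the total $3\eta Q_v(x)$ is at most $6\eta J_x(u,v)$. This is at most $\eps J_x(u,v)$ if $C$ is large enough.
\end{proof}

\subsection{Lower bound}

Theorem~1 of \cite{cologne} concerns the number of edges that a uniform sampler must read. It leaves open whether the edges can be read once and for all. We show that for $p<1$ preprocessing is of limited help, even if no coordination is required. The \emph{combinatorial Boolean matrix multiplication (BMM) hypothesis} says that no combinatorial algorithm multiplies two $R\times R$ Boolean matrices in time $R^{3-\Omega(1)}$; see \cite{vw,clw}. As usual, ``combinatorial'' is an informal term that excludes fast algebraic matrix multiplication. The theorem itself is an unconditional reduction.

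\begin{thmx}\label{thm:lb}
Fix $p\in[0,1)$, $\alpha\in(0,1]$ and $\delta>0$, and let $k=2$ and $m=n^{1+\alpha}$. Suppose that an algorithm preprocesses the graph in time $m^{1+o(1)}$ and then answers independent calls in expected time $O(n^{p-\delta}m^{1-p})$. Suppose that each call returns nodes $s_u\in N_2(u)$ with $\Pr[s_u=x]\ge Q_u(x)/2$ for all $u,x$. Then a combinatorial reduction multiplies $R\times R$ Boolean matrices, correctly with high probability, in expected time $R^{3-\Omega(1)}$.
\end{thmx}
\begin{proof}
Let $D=\lceil R^{3\alpha/(1+2\alpha)}\rceil$, and split the product into $\lceil R/D\rceil^3$ products of $D\times D$ blocks. Represent each by a graph with $D$ row nodes, $D$ middle nodes and $D$ column nodes. The first block gives the edges between row and middle nodes, and the second gives those between middle and column nodes. The disjoint union of these graphs has $n=\Theta(R^{3/(1+2\alpha)})$ nodes and $O(nD)$ edges, and $D=\Theta(n^\alpha)$. After increasing $n$ by a constant factor with isolated nodes, it has at most $n^{1+\alpha}$ edges.

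For a row node $u$ and a column node $x$ of the same block product, $x\in N_2(u)$ holds exactly when the corresponding entry is 1. The vector $\f^2_u$ has at most $3D$ nonzero entries, each between 1 and $D+1$. Hence $Q_u(x)=\Omega(D^{-1-p})$ for all $x\in N_2(u)$. With high probability, $O(D^{1+p}\log n)$ calls reveal all ones of all block products, and they never report a false one. Including the time to read the samples, the total is
$$n^{1+\alpha+o(1)}+\tilde O\big(n^{\alpha(1+p)}(n+n^{1+\alpha(1-p)-\delta})\big)=n^{1+2\alpha-\Omega(1)}=R^{3-\Omega(1)}.$$
\end{proof}

For $p=0$, the linear time per coordinate of min-wise sampling \cite[Theorem~2]{cologne} is thus essentially optimal under the hypothesis. The obstacle weakens as $p$ grows, and at $p=1$ it disappears.

\subsection{$L_1$ sampling}

For $p=1$, every dyadic range of strengths above 1 contributes the same expected number of ballots. Candidates of strength above $m$ are rare enough that we can evaluate the whole circuit for each of them. This leaves $O(\log n)$ ranges to be served by ballots.

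\begin{thmx}\label{thm:l1}
After deterministic preprocessing in time and space $O(mk)$, independent $\eps$-coordinated $L_1$ samples can be generated in expected time
$$O\big(\eps^{-2}k\log n\cdot\min\{n\log(k+1),\,m\}\big)$$
each. In particular, every sample satisfies, for all $u,v,x\in V$,
$$\Pr[s_u=x]=\frac{\f^k_u[x]}{\|\f^k_u\|_1}\qquad\text{and}\qquad(1-\eps)J(u,v)\le\Pr[s_u=s_v]\le(1+\eps)J(u,v).$$
\end{thmx}
\begin{proof}
Use the tight scaling and $\lambda=\max\{1,eC/\eps^2\}$. Then $L_u\ge\lambda/e\ge C/\eps^2$, so Lemma~\ref{lem:coord} applies. It remains to implement Figure~\ref{fig:alg}.

For a candidate with label $x$ and strength $g>m$, compute $P_i[x]$ for all gates by \eqref{eq:rec} and draw the votes directly. This takes time $O(mk)$. The expected number of such candidates is $\lambda n/m$, so together they cost $O(\lambda nk)$.

All other candidates use the plain method, and we skip those with $g\le1$ and fewer than $q=2$ ballots. For $K\sim\Poi(g)$ we have $\E[K\,\mathbf 1[K\ge2]]=g(1-e^{-g})\le g^2$. The expected number of ballots started at any one source is thus at most
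$$\int_0^1g^2\,\lambda g^{-2}\,dg+\int_1^mg\,\lambda g^{-2}\,dg=\lambda(1+\ln m)=O(\lambda\log n).$$
Every gate has $\sum_xP_i[x]\le1$. By Lemma~\ref{lem:ballot}, one ballot from each source therefore costs $O(nk\log(k+1))$ in total with the first implementation, and $O(mk)$ with the second. We choose the better of the two. Counting votes and finding the winners takes time linear in $n$ and the total size of the ballots.

For the fallback, walk backward from $(u,k)$. At gate $i$, move to input $j$ with probability $\pi_{ij}$, and start over with the remaining probability. By \eqref{eq:rec}, one attempt ends at the source $(x,0)$ with probability $P_u[x]$. So the result has distribution $Q_u$, and it takes at most $e$ attempts in expectation, each of cost $O(k)$.
\end{proof}

\subsection{$L_p$ sampling for $0<p<1$}

Two things change below $p=1$. Under the tight scaling the norms $\|P_u\|_p$ can differ polynomially, so no single $\lambda$ suits all nodes. We therefore scale by estimated $p$-norms. Strong candidates are also much more frequent. We move their mass deterministically along the wires that carry a lot of it, and turn only the remainder into ballots.

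\begin{thmx}\label{thm:small}
Fix $p\in(0,1)$. There is a preprocessing step that takes time $O(mk\log(nk))$ and succeeds with probability at least $1-1/n$. If it succeeds, independent $\eps$-coordinated $L_p$ samples can be generated in expected time $\tilde O(\eps^{-2p}k^{2-p}n^pm^{1-p})$ each.
\end{thmx}
\begin{proof}
\emph{Scaling.} We use Indyk's estimator \cite{indyk}. Take $T$ independent vectors $\xi$ with independent symmetric $p$-stable entries. For any fixed $\f$, a suitable constant multiple of the median of the values $|\langle\f,\xi\rangle|$ lies in $[\|\f\|_p,2\|\f\|_p]$ except with probability $e^{-\Omega(T)}$. One evaluation of the circuit yields $\langle\f_i,\xi\rangle$ for all $i$. With $T=O(\log(nk))$ we thus get estimates $F_i\in[\|\f_i\|_p,2\|\f_i\|_p]$ for all gates, with probability at least $1-1/n$. Assume that this has happened.

Above level 0 put $W_i=\max\{F_i,\gamma^{-1}\sum_{j\to i}W_j\}$. The vectors are nonnegative and $p<1$, so the reverse Minkowski inequality gives $\sum_{j\to i}\|\f_j\|_p\le\|\f_i\|_p$. By induction, $\|\f_i\|_p\le W_i\le2\gamma^{-t}\|\f_i\|_p$ on level $t$. Hence
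$$1/(2e)\le\|P_i\|_p\le1 .$$
Take $\lambda=C'(\eps^{-2p}+\log n)$ for a large constant $C'$. Then Lemma~\ref{lem:coord} applies, and by Lemma~\ref{lem:exact} each node uses the fallback with probability at most $1/m$. In that case we compute $\f^k_u$ by $k$ vector-matrix products in time $O(mk)$. The expected cost of all fallbacks is $O(nk)$.

\emph{Votes.} Candidates with $g\le1$ use the plain method. Consider a candidate with label $x$ and $g>1$. Let $\theta=m/n\ge1$, and let $D_i$ be the number of inputs of gate $i$. Give the source $(x,0)$ mass $y_{(x,0)}=g$ and the other sources mass 0. Proceeding by level, call a wire $j\to i$ \emph{heavy} if $\pi_{ij}y_j\ge\theta/D_i$ and \emph{light} otherwise, and put
$$y_i=\sum_{j\to i\text{ heavy}}\pi_{ij}y_j,\qquad\beta_i=\sum_{j\to i\text{ light}}\pi_{ij}y_j\le\theta .$$
Start $\Poi(\beta_i)$ ballots at each gate $i$ above level 0, all independently. Let $X_u$ be the number of ballots that contain $(u,k)$, plus an independent $\Poi(y_{(u,k)})$.

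The numbers $y_i$ and $\beta_i$ are determined by the candidate. By thinning and superposition, the number of its ballots that contain $i$ is Poisson. By \eqref{eq:h}, its mean $H_i$ vanishes at the sources and satisfies $H_i=\beta_i+\sum_{j\to i}\pi_{ij}H_j$ elsewhere. It follows that $y_i+H_i=\sum_{j\to i}\pi_{ij}(y_j+H_j)$, and so $y_i+H_i=gP_i[x]$ by \eqref{eq:rec}. Thus $X_u\sim\Poi(gP_u[x])$, as required. Induction also gives $H_i\le t\theta$ on level $t$. Therefore
\begin{equation}\label{eq:H}
y_i\le gP_i[x],\qquad H_i\le\min\{gP_i[x],\,k\theta\}.
\end{equation}
The second bound also holds for the plain method when $g\le1$.

\emph{Time.} By \eqref{eq:H}, the expected number of ballots of all candidates that contain $i$ is at most
$$\sum_x\int_0^\infty\min\{gP_i[x],k\theta\}\,\lambda pg^{-1-p}\,dg=\frac{\lambda\|P_i\|_p^p\,(k\theta)^{1-p}}{1-p}.$$
By Lemma~\ref{lem:ballot}, all ballots together cost $\tilde O(\lambda nk(k\theta)^{1-p})$.

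A wire $j\to i$ can be heavy only if $g\,\pi_{ij}P_j[x]\ge\theta/D_i$. The expected number of candidates for which this holds is $\lambda\|P_j\|_p^p(\pi_{ij}D_i/\theta)^p$. By concavity, $\sum_{j\to i}\pi_{ij}^p\le D_i^{1-p}$. So the expected number of heavy wires into $i$, summed over all candidates, is at most $\lambda D_i\theta^{-p}$. Over all gates this is $O(\lambda mk\theta^{-p})$.

Light wires are never scanned. During preprocessing we sort the wires leaving each gate $j$ by decreasing $\pi_{ij}D_i$ and store the suffix sums of $\pi_{ij}$. For any $y_j$, the heavy wires form a prefix of this list. One Poisson draw gives the number of ballots due to the light wires, and a binary search places each of them. We visit only gates with $y_j>0$, using a heap ordered by level. Each of them is the source of the candidate or the end of a heavy wire.

The total is $\tilde O(\lambda nk(k\theta)^{1-p}+\lambda mk\theta^{-p})$, and $n\theta^{1-p}=m\theta^{-p}=n^pm^{1-p}$.
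\end{proof}

\subsection{$L_2$ sampling and higher exponents}

For $p>1$ the cost is dominated by weak candidates. Lemma~\ref{lem:late} allows us to discard them at the price of a very small error. In the next theorem $\tilde O$ also hides powers of $\log(1/\delta)$.

\begin{thmx}\label{thm:large}
Fix $p>1$ and let $\delta\in(0,1)$. After $O(mk)$ preprocessing, we can generate in expected time $\tilde O(\eps^{-2}kn^{2-1/p})$ a vector $(s_u)_{u\in V}$ whose joint distribution is within total variation distance $\delta$ of an $\eps$-coordinated $L_p$ sample.
\end{thmx}
\begin{proof}
Use the tight scaling. H\"older's inequality gives $\|P_u\|_p\ge n^{1/p-1}/e$. For a large constant $C'$, put
$$a=\ln(2n/\delta),\qquad\lambda^{1/p}=C'n^{1-1/p}\big(\eps^{-2}+a^{1+1/p}\big).$$
By Lemma~\ref{lem:coord}, the full election with the plain method yields an $\eps$-coordinated sample. We generate only the candidates with $r\le4^pa$. If none of them reaches the quorum at $u$, we return $s_u=u$.

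Fix $u$. With probability $1-e^{-a}$ some candidate has $u$-rank at most $a$. Apply Lemma~\ref{lem:late}, where now $\mu\ge C'a/e$. Except with probability
$$e^{-a}+e^{-\mu/8}+O(ae^{-\mu/11})\le2e^{-a}=\delta/n,$$
the full election reaches the quorum at $u$, and all candidates with the most votes have $u$-rank at most $4^pa$. These candidates have $r\le4^pa$, because $Q_u(x)\le1$. By a union bound, the two elections can be coupled to agree at all nodes with probability at least $1-\delta$.

The expected number of ballots per source is $\int_0^{4^pa}(\lambda/r)^{1/p}\,dr=O(\lambda^{1/p}a^{1-1/p})$. As in the proof of Theorem~\ref{thm:l1}, one ballot from each source costs $O(nk\log(k+1))$ in total.
\end{proof}

\subsection{Discussion}

In terms of the similarity $S=S(u,v)$ used in \cite{cologne}, inequality \eqref{eq:JS} shows that an $\eps$-coordinated sample satisfies
$$(1-\eps)\frac{S}{2-S}\le\Pr[s_u=s_v]\le S .$$
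The upper bound follows from the exact marginals. The unspecified constant in Theorem~3 of \cite{cologne} is thus replaced by one that is at least $(1-\eps)/2$, and that approaches $1-\eps$ for very similar nodes. The error is relative, so it is also meaningful for pairs of small similarity.

The equality $\Pr[s_u=s_v]=S(u,v)$, which is how the guarantee is written in \cite{lone}, cannot hold for all pairs. Take the 4-cycle with $k=1$. Each $Q_u$ is uniform on three nodes, and all six pairs have $S=2/3$ and $J=1/2$. No node lies in all four neighborhoods, so at most three of the six pairs agree in any outcome. The average collision probability of any sampler is therefore at most $1/2$, and $J$ is optimal here. More generally, no sampling rule defined on all distributions dominates $J$ \cite[Theorem~IV.4]{mj}.

\section{Extensions}\label{sec:ext}

\paragraph{Edge streams.}
Theorem~\ref{thm:l1} stores tables of size $O(mk)$, whereas COLOGNE keeps $O(n\log n)$ words and makes $k$ passes over the edges. We can avoid the tables by making three passes per level, in any edge order, and treating all $d$ coordinates together.

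The first pass computes the $W_i$ and the norms $\|\f_i\|_1$, and advances the explicit evaluations for candidates with $g>m$. In the second pass, wire $j\to i$ draws $\Poi(cK_j\pi_{ij}/\gamma)$ offers, where $K_j$ is the number of ballots containing $j$. Each offer gets a uniform one of these ballots and a uniform time in $[0,c]$. In the third pass, each gate obtains all the random inputs it needs, by splitting their number among its wires with successive binomial draws and shuffling the result. In the same way it copies $d$ fallback samples, one per coordinate, from inputs $j$ chosen in proportion to $\|\f_j\|_1$.

The draws of Lemma~\ref{lem:ballot} can no longer stop early, so their expected number is bounded by $ac^2$ instead of $O(ac)$. With $Z=d\eps^{-2}n\log n\log^2(k+1)$, each pass uses expected memory $O(Z)$, and the expected total time is $O(k(m+Z))$.

\paragraph{Weights, decay and directed graphs.}
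The upper bounds use only \eqref{eq:rec} and the size and depth of the circuit. If wires carry positive weights $\omega_{ij}$, we replace $W_j$ by $\omega_{ij}W_j$ in the definitions of a scaling and of $\pi_{ij}$. A positive weight on node $x$ becomes the value of $W_{(x,0)}$. Hence Theorems~\ref{thm:l1}--\ref{thm:large} hold when $A$ is any nonnegative matrix with $O(m)$ nonzero entries. This covers directed graphs, exponential decay and truncated personalized PageRank. They also hold for the rows of $(I+A)^k$, which arise if a node adds its own previous vector in each round. For this, replace the wire $(u,0)\to(u,t)$ by $(u,t-1)\to(u,t)$.

\section{Previous work}\label{sec:previous}

\subsection{Coordinated sampling and $L_p$ samplers}

Min-wise hashing \cite{minwise} coordinates uniform samples from sets. Moulton and Jiang \cite{mj} analyzed the exponential race for explicitly given distributions. Formula \eqref{eq:J} and the comparison of $J$ with $S$ are theirs.

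In the streaming literature, linear sketches give $L_p$ samples with polynomially small error for $p\le2$ \cite{jw,cpw}, and with polylogarithmic update time for $p<2$ \cite{swz}. Propagating them through the circuit touches every wire for every coordinate. Samplers with no error at all are known for insertion-only streams \cite{jwz,pw}. The sampler of Pettie and Wang \cite{pw} rests on L\'evy processes and is related in spirit to Lemma~\ref{lem:exact}. At $p=1$ it becomes reservoir sampling and makes no use of the hash function that different nodes could share.

The scale invariance in Lemma~\ref{lem:exact} is the one behind discrete stable distributions and point processes \cite{svh,dmz}. We combine it with a quorum, which keeps the relevant intensity finite for $p\ge1$, and with the plurality rule, which provides the coordination.

\subsection{Backward propagation in graphs}

Deterministic backward pushes with a residual invariant are due to Andersen et al.~\cite{abc}, and Lofgren et al.~\cite{lbg} estimate the residual part by sampling. The proof of Theorem~\ref{thm:small} adapts this split. Randomized pushes that skip most edges, using sorted adjacency lists, were developed in PRSim \cite{prsim} and in Randomized Backward Search \cite{rbs}; see \cite{bj} for a recent combination with deterministic pushes. The idea that backward propagation need not pay for the degrees comes from this line of work.

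These methods estimate matrix entries. Running a race on their estimates would be a natural route to an approximate form of Theorem~\ref{thm:l1}, but the marginals would inherit the estimation error. Exactness requires noise with a known law, which Lemma~\ref{lem:ballot} supplies. As a random set, a ballot is the set of holders of one opinion in a voter model \cite{hl}. What the lemma adds is an exact simulation at a cost close to the size of that set.

\subsection{Discrete node embeddings}

NetHash \cite{nethash} and NodeSketch \cite{nodesketch} build discrete embeddings by recursive hashing, without aiming at the distributions $Q_u$. The closest works are COLOGNE \cite{cologne} and LoNe Sampler \cite{lone}, from which we take the problem. They divide the walk counts by shared uniform variables and look for a large entry with a frequent items summary. Their theorems state the $L_1$ sampling probability as $Q_u(x)$, but the arguments track it only up to constant factors, and they produce a sample only with constant probability.

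The difference is visible on a single edge with $k=2$, where $Q_u=(2/3,1/3)$. Suppose that $u$ returns the node maximizing $Q_u(x)/r_x$, for uniform $r_x\in(0,1]$, provided this ratio is at least 1. Then $u$ returns nothing with probability $2/9$. It returns the second node with probability $\int_0^{1/3}(1-2r)\,dr=2/9$, which is $2/7$ conditioned on success. Without the threshold the probability is $1/4$. Our sampler returns this node with probability $1/3$.

\section{Conclusions and future work}\label{sec:concl}

Coordinated $L_1$ sampling from $k$-hop neighborhoods can be exact and nearly as well coordinated as the exponential race, at a cost per coordinate that is almost linear in the number of nodes. For combinatorial algorithms, and under the BMM hypothesis, no smaller exponent allows such a running time. The results are theoretical. We have not optimized the constants or run experiments. Two questions remain open.
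\begin{enumerate}
\item Can $d$ coordinated $L_2$ samples be computed polynomially faster than $dm$ for constant $k$ when $n^{1+\Omega(1)}\le m\le n^{3/2}$ and $d$ is about $m/n$?
\item Can the factor $\log n$ in Theorem~\ref{thm:l1} be removed, giving time $O(m+dn)$ for constant $k$ and $\eps$?
\end{enumerate}

\begin{thebibliography}{99}\small
\bibitem{abc} R. Andersen, C. Borgs, J. Chayes, J. Hopcroft, V. Mirrokni, S.-H. Teng. Local computation of PageRank contributions. \emph{WAW}, 2007.
\bibitem{bj} C. Bertram, M. V. Jensen. Personalized PageRank estimation in undirected graphs. arXiv:2602.10843, 2026.
\bibitem{minwise} A. Broder, M. Charikar, A. Frieze, M. Mitzenmacher. Min-wise independent permutations. \emph{STOC}, 1998.
\bibitem{cpw} E. Cohen, R. Pagh, D. P. Woodruff. WOR and $p$'s: Sketches for $\ell_p$-sampling without replacement. \emph{NeurIPS}, 2020.
\bibitem{clw} P. Cui, Y. Liu, D. P. Woodruff. Combinatorial Boolean matrix multiplication in $n^3/2^{\Omega(\sqrt{\log n})}$ time. arXiv:2611.06717, 2026.
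\bibitem{dmz} Y. Davydov, I. Molchanov, S. Zuyev. Stability for random measures, point processes and discrete semigroups. \emph{Bernoulli} 17(3), 2011.
\bibitem{devroye} L. Devroye. \emph{Non-Uniform Random Variate Generation}. Springer, 1986.
\bibitem{hl} R. Holley, T. Liggett. Ergodic theorems for weakly interacting infinite systems and the voter model. \emph{Ann. Probab.} 3(4), 1975.
\bibitem{indyk} P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. \emph{J. ACM} 53(3), 2006.
\bibitem{jw} R. Jayaram, D. P. Woodruff. Perfect $L_p$ sampling in a data stream. \emph{FOCS}, 2018.
\bibitem{jwz} R. Jayaram, D. P. Woodruff, S. Zhou. Truly perfect samplers for data streams and sliding windows. \emph{PODS}, 2022.
\bibitem{cologne} K. Kutzkov. COLOGNE: Coordinated local graph neighborhood sampling. arXiv:2102.04770, 2021.
\bibitem{lone} K. Kutzkov. LoNe Sampler: Graph node embeddings by coordinated local neighborhood sampling. \emph{AAAI}, 2023. arXiv:2211.15114.
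\bibitem{lastpenrose} G. Last, M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{lbg} P. Lofgren, S. Banerjee, A. Goel. Personalized PageRank estimation and search: A bidirectional approach. \emph{WSDM}, 2016.
\bibitem{mj} R. Moulton, Y. Jiang. Maximally consistent sampling and the Jaccard index of probability distributions. arXiv:1809.04052, 2018.
\bibitem{pw} S. Pettie, D. Wang. Universal perfect samplers for incremental streams. \emph{SODA}, 2025.
\bibitem{svh} F. W. Steutel, K. van Harn. Discrete analogues of self-decomposability and stability. \emph{Ann. Probab.} 7(5), 1979.
\bibitem{swz} W. Swartworth, D. P. Woodruff, S. Zhou. Perfect $L_p$ sampling with polylogarithmic update time. arXiv:2512.00632, 2025.
\bibitem{vw} V. Vassilevska Williams, R. Williams. Subcubic equivalences between path, matrix, and triangle problems. \emph{J. ACM} 65(5), 2018.
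\bibitem{rbs} H. Wang, Z. Wei, J. Gan, S. Wang, Z. Huang. Personalized PageRank to a target node, revisited. \emph{KDD}, 2020.
\bibitem{prsim} Z. Wei, X. He, X. Xiao, S. Wang, Y. Liu, X. Du, J.-R. Wen. PRSim: Sublinear time SimRank computation on large power-law graphs. \emph{SIGMOD}, 2019.
\bibitem{nethash} W. Wu, B. Li, L. Chen, C. Zhang. Efficient attributed network embedding via recursive randomized hashing. \emph{IJCAI}, 2018.
\bibitem{nodesketch} D. Yang, P. Rosso, B. Li, P. Cudr\'e-Mauroux. NodeSketch: Highly-efficient graph embeddings via recursive sketching. \emph{KDD}, 2019.
\end{thebibliography}

\end{document}
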